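# How much a Bayes estimator can gain by mixing, with sharp rates for a response function

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Bayes estimator mixes the members of a model, so it may lie closer to the truth than any member does. We ask how much can be gained in this way. For independent observations we prove an information inequality valid for every prior. In the i.i.d. case it places the least Kullback–Leibler risk of a Bayes predictive density between $\Delta_{n+1}/(n+1)$ and $\Delta_{n+1}-\Delta_n$. Here $\Delta_n$, assumed finite, is the divergence from the true law of $n$ observations to the mixtures of the model's laws for $n$ observations. The inequality also shows that, under the usual entropy condition, a bound on predictive risk implies posterior contraction, with no condition on prior mass.

We then consider binary regression on a regular grid of $n$ points in $[0,1]^d$, with a response function which is bounded away from 0 and 1 and has Hölder smoothness $\alpha\ge1$. Among estimators admissible for the step functions with at most $k\le 2^{-d-1}n$ rectangular pieces, the least maximum mean squared error has exact order
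$$n^{-2\alpha/(2\alpha+d)}+\min\{k^{-2/d},\,nk^{-1-4/d}\}.$$

*AMS subject classifications:* Primary 62C10, 62G20; secondary 62B10, 62C15.

*Keywords and phrases:* admissibility, binary regression, model averaging, posterior contraction.

**Contents**

1. Introduction
2. Notation for the problem and the risks described
3. Bayes estimators for a general model
4. Bayes estimators for the Bernoulli problem
5. The best rate for step functions
6. Some examples
7. Final remarks

## 1. Introduction

Suppose that the chance of a success varies smoothly with some factor, but that our prior is carried by step functions. Brown and Meeden (2012) proposed a stepwise Bayes estimator of this kind and proved it admissible for a parameter space of step functions. Coram and Lalley (2006) had studied the consistency of a related procedure. The premise of Brown and Meeden is that a *mixture* of step functions approximates the response function. This is much weaker than asking a single step function to do so, since every monotone function is a mixture of functions with one jump. But the weights in a posterior mean are dictated by Bayes' theorem, and it is not clear whether any prior can put them to good use.

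The same question arises for every model. When the model and prior are fixed, the posterior typically settles on the members nearest the truth (Berk, 1966), and Minka (2000) warned against regarding model averaging as model combination. Yet Grünwald and van Ommen (2017) found that the predictive density can outperform every member over a long range of sample sizes. The chain rule argument of Barron (1987) and Yang and Barron (1999) bounds predictive risk from above by a divergence between joint laws of the sample. We prove a converse for independent observations. For i.i.d. data it shows that the best risk any prior can achieve is governed by how easily the model can be rejected.

The converse also bears on posterior contraction. The theorems of Schwartz (1965) and Ghosal et al. (2000) start from tests and prior mass, and obtain the convergence of Bayes estimators as a consequence. Liu and Li (2020) raised the reverse implication and proved it for Gaussian process priors in regression. We prove it for arbitrary priors on i.i.d. models which satisfy the standard entropy condition, with the estimator judged by Kullback–Leibler loss.

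For step functions, averaging with weights which ignore the data is known to improve rates (Arlot and Genuer, 2014; Mourtada et al., 2020). Randrianarisoa (2020) obtained nearly minimax contraction at every smoothness from histogram priors with very many pieces. Lower bounds are available for single honest trees (Tan et al., 2022) and for the contraction of sum-of-trees posteriors (Heo and Jeong, 2026), but these do not bound the risk of a posterior mean. For binary regression on a grid, over Hölder classes of smoothness at least one, we find the best rate among all estimators admissible for $k$ steps. There is a transition at $k=n^{d/(d+2)}$. Below it, no prior improves on the order of approximation by a single step function. Above it, the improvement can be a power of $n$.

Section 2 sets out notation and section 3 treats general models. Section 4 gives two risk inequalities for Bernoulli data, which section 5 applies to step functions. Section 6 contains examples, including the estimator of Brown and Meeden, and section 7 closes with some remarks.

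## 2. Notation for the problem and the risks described

Let $Y=(Y_1,\dots,Y_n)$ have true density $f_0(y)=\prod_i f_{0,i}(y_i)$ with respect to a product of $\sigma$-finite measures. A model is a jointly measurable family $f_\theta(y)=\prod_i f_{\theta,i}(y_i)$, $\theta\in\Theta$. It need not contain $f_0$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $E$ for expectation under the truth. A subscript $-i$ means that the $i$th observation is omitted.

For a prior $\Pi$ put
$$M_\Pi(y)=\int f_\theta(y)\,\Pi(d\theta),\qquad q_i(y)=\frac{M_\Pi(y)}{M_{\Pi,-i}(y_{-i})}.$$
Thus $q_i$ is the Bayes estimate of the density of $Y_i$ from the other observations. The total risk of these estimates is
$$\rho(\Pi)=\sum_{i=1}^nE\log\frac{f_{0,i}(Y_i)}{q_i(Y)}.$$
We set $\rho(\Pi)=\infty$ if $M_\Pi(Y)=0$ with positive probability.

Otherwise we define two joint laws for $(\theta,Y)$. Under $Q$, the data come from $f_0$ and $\theta$ is then drawn from the posterior. The marginal law of $\theta$ is the average posterior $\bar\Pi=E\,\Pi(\cdot\mid Y)$. Under $\bar Q$, the parameter comes from $\bar\Pi$ and the data are then drawn from $f_\theta$.

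In the i.i.d. case we use $f_0$ and $f_\theta$ for the densities of one observation. Let $r_n(\Pi)$ be the Kullback–Leibler risk of the predictive density based on $n$ observations. For a sample of size $n+1$ we then have $\rho(\Pi)=(n+1)r_n(\Pi)$, which also fixes the convention for infinite values. Put
$$\Delta_n=\inf_\Pi D\Big(f_0^{\otimes n}\,\Big\|\int f_\theta^{\otimes n}\,\Pi(d\theta)\Big).$$

This number measures how easily the model can be rejected. A test of the model with level $u$ and power $v$ at $f_0$ forces $\Delta_n\ge v\log(1/u)-\log2$. Under mild conditions $\Delta_n$ is also the largest expected logarithm of an e-variable for the model (Grünwald et al., 2024).

In the Bernoulli problem $\theta\in[0,1]^n$ is the vector of success probabilities. Its true value is $p\in[a,1-a]^n$, where $0<a<1/2$. The risk of an estimator $\delta$ is
$$R(\delta,p)=E\|\delta(Y)-p\|^2,$$
with the Euclidean norm. We call a prior *positive* if $M_\Pi(y)>0$ for every $y$, and we write $\delta_\Pi$ for its posterior mean. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $n$ or $k$.

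## 3. Bayes estimators for a general model

Put $\phi(s,u)=s\log(s/u)-s+u\ge0$. We need the following standard form of the subadditivity of entropy (Boucheron et al., 2013, Chapter 4). Let $P$ be a product probability measure, let $G\ge0$ be integrable, and let $G_i\ge0$ be a function which does not depend on the $i$th coordinate. Then
$$E_P\,\phi(G,E_PG)\le\sum_iE_P\,\phi(G,G_i).\tag{3.1}$$
The unbounded case follows from the bounded one by Fatou's lemma, since $\phi(s\wedge T,u\wedge T)\le\phi(s,u)$. Related entropy arguments were used by Eldan (2018) and Austin (2020) to approximate measures by mixtures of products.

We apply (3.1) under each member of the model, always to the same function $G=f_0/M_\Pi$, and then average over the prior.

**Theorem 3.1.** *For independent observations, any model and any prior with $\rho(\Pi)<\infty$,*
$$D(f_0\|M_{\bar\Pi})\le D(Q\|\bar Q)\le\rho(\Pi).$$

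*Proof.* Let $G=f_0/M_\Pi$ and $G_i=f_{0,-i}/M_{\Pi,-i}$, each taken to be zero where its denominator vanishes. Put $Z(\theta)=E_\theta G$. Then $Q$ has density $f_\theta(y)G(y)$ relative to the product of $\Pi$ and the dominating measure. Hence $d\bar\Pi=Z\,d\Pi$, and $\bar Q$ has density $f_\theta(y)Z(\theta)$. By (3.1) and Tonelli's theorem,
$$D(Q\|\bar Q)=\int E_\theta\,\phi(G,Z(\theta))\,\Pi(d\theta)\le\sum_i\int M_\Pi\,\phi(G,G_i).$$
Since $\phi$ is homogeneous of degree one, the $i$th integral is $\int\phi(f_0,\,f_{0,-i}\,q_i)$. Both arguments are probability densities, so this equals
$$D(f_0\|f_{0,-i}\,q_i)=E\log\{f_{0,i}(Y_i)/q_i(Y)\}.$$
This proves the second inequality. The first follows on passing to the marginal laws of $Y$. □

So if the Bayes estimator is accurate, the data behave nearly as though they had been generated by a draw from the posterior. Because $\bar\Pi$ is another prior on the same model, we obtain a lower bound which applies to all priors at once.

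**Theorem 3.2.** *For i.i.d. observations and any model with $\Delta_{n+1}<\infty$,*
$$\frac{\Delta_{n+1}}{n+1}\ \le\ \inf_\Pi r_n(\Pi)\ \le\ \Delta_{n+1}-\Delta_n .$$

*Proof.* The lower bound is Theorem 3.1 for $n+1$ observations. For the upper bound, let $D_n(\Pi)$ be the divergence in the definition of $\Delta_n$. Given $\eta>0$, choose $\Pi$ with $D_{n+1}(\Pi)\le\Delta_{n+1}+\eta$. The chain rule gives
$$r_n(\Pi)=D_{n+1}(\Pi)-D_n(\Pi)\le\Delta_{n+1}+\eta-\Delta_n.\qquad\square$$

Comparing the two bounds shows that $\Delta_n/n$ is nondecreasing. Therefore, if $\Delta_{2n}<\infty$, the best risk is at least $\Delta_n/n$ at every sample size from $n$ to $2n-1$, while its average over those sizes is at most $\Delta_{2n}/n$.

The best prior in Theorem 3.2 may depend on the truth. To remove this dependence, let the truth range over a class $\mathcal F$. Let $\Delta_n(\mathcal F)$ be the supremum of $\Delta_n$ over the class. Let $V_j$ be the minimax Kullback–Leibler risk over $\mathcal F$, among all estimators based on $j$ observations. Displaying the truth $f$ in the risk, put
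$$B_n=\inf_\Pi\sup_{f\in\mathcal F}\frac1n\sum_{j=n}^{2n-1}r_j(\Pi,f).$$

**Theorem 3.3.** *Let the observations be i.i.d. and let $\Delta_{2n}(\mathcal F)<\infty$. Assume either that $\mathcal F$ is finite, or that the sample space is finite and the model is a closed set of densities. Then*
$$\max\Big\{V_{2n},\frac{\Delta_n(\mathcal F)}n\Big\}\le B_n\le\frac1n\sum_{j=0}^{2n-1}V_j+\frac{\Delta_{2n}(\mathcal F)}n .$$

*Proof.* The bound $B_n\ge\Delta_n(\mathcal F)/n$ was noted above. The average of the predictive densities in $B_n$ is an estimator based on $2n$ observations, so convexity gives $B_n\ge V_{2n}$.

For the upper bound, identify each $f$ with its $2n$-fold product and put $S=\sum_{j<2n}V_j+\Delta_{2n}(\mathcal F)$. By the chain rule it suffices to show that $\inf_\Pi\sup_fD(f\|M_\Pi)\le S$.

Fix $\eta>0$. Multiplying nearly minimax estimators gives a joint density $s$ with $D(f\|s)\le\sum_{j<2n}V_j+\eta$ for all $f$. Choose priors $\Pi_f$ with $D(f\|M_{\Pi_f})\le\Delta_{2n}(\mathcal F)+\eta$.

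Suppose first that $\mathcal F$ is finite. For positive weights $w_f$ summing to one, put $F_w=\sum w_ff$ and $\Pi_w=\sum w_f\Pi_f$. Then
$$\sum_fw_fD(f\|M_{\Pi_w})=\sum_fw_fD(f\|F_w)+D(F_w\|M_{\Pi_w})\le S+2\eta.$$
Here we used that replacing $F_w$ by $s$ can only increase the sum on the right, and that $D$ is jointly convex. Now apply the minimax theorem for finitely many convex functions, on the convex set of priors for which all the divergences are finite. Positive weights suffice, by concavity in $w$.

In the second case the mixtures $M_\Pi$ form a compact set on which each divergence is lower semicontinuous. The result follows from the finite case by the finite intersection property. □

The two sides agree within a factor $2A$ whenever $\sum_{j<2n}V_j\le AnV_{2n}$ and $\Delta_{2n}(\mathcal F)\le A\Delta_n(\mathcal F)$. Under these conditions the cost of confining the prior to a model is the additional term $\Delta_n(\mathcal F)/n$.

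Theorem 3.1 also controls the posterior itself. Suppose that a test $\psi$ satisfies $E_\theta(1-\psi)\le e^{-T}$ for all $\theta$ in a set $A$. The event that $\theta\in A$ and the test accepts has $\bar Q$-probability at most $e^{-T}$. Every event $F$ satisfies $D(Q\|\bar Q)\ge Q(F)\log\{1/\bar Q(F)\}-\log 2$. Hence
$$E\,\Pi(A\mid Y)\le E\psi+\frac{\rho(\Pi)+\log2}{T}.\tag{3.2}$$

**Theorem 3.4.** *Let the observations be i.i.d., let $d_H$ be Hellinger distance and let $n\epsilon_n^2\ge1$. Suppose that for each $\epsilon>\epsilon_n$ the $\epsilon/2$-packing number of $\{f_\theta:\epsilon\le d_H(f_\theta,f_0)\le2\epsilon\}$ is at most $\exp(n\epsilon_n^2)$. Then every prior with $r_{n-1}(\Pi)\le\epsilon_n^2$ satisfies*
$$E\,\Pi\{d_H(f_\theta,f_0)>t\epsilon_n\mid Y_1,\dots,Y_n\}\le C/t^2\qquad(t\ge1),$$
*where $C$ is universal.*

*Proof.* We may assume that $t$ exceeds a large universal constant. Theorem 7.1 of Ghosal et al. (2000) then supplies a test with $E\psi\le2\exp\{(1-ct^2)n\epsilon_n^2\}$ and with $E_\theta(1-\psi)\le\exp(-ct^2n\epsilon_n^2)$ whenever $d_H(f_\theta,f_0)>t\epsilon_n$. Since $\rho(\Pi)\le n\epsilon_n^2$, the result follows from (3.2). □

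## 4. Bayes estimators for the Bernoulli problem

For a response function we want results under squared error loss, at a fixed design and a fixed sample size. This section gives counterparts of the lower and upper bounds above in that setting.

Let $\Pi$ be positive, write $\delta=\delta_\Pi$ and $R=R(\delta,p)$, and let $\xi_i\in(0,1)$ be the posterior mean of $\theta_i$ given $Y_{-i}$. Then $\xi_i$ is a convex combination of the two values which $\delta_i$ takes as $y_i$ varies. Each of these values has true conditional probability at least $a$. Therefore
$$\sum_iE(\xi_i-p_i)^2\le R/a.$$
Define
$$u_i=\frac{(p_i-\xi_i)\,|Y_i-\theta_i|}{p_i^{Y_i}(1-p_i)^{1-Y_i}}.$$
Since $1/p_i+1/(1-p_i)\le2/a$, we have
$$E_Q\|u\|^2\le2R/a^2.\tag{4.1}$$

For fixed $\theta$ and $y_{-i}$, the density of $Q$ depends on $y_i$ only through a factor which equals $\theta_ip_i/\xi_i$ at $y_i=1$ and $(1-\theta_i)(1-p_i)/(1-\xi_i)$ at $y_i=0$. Summing either $y_i-\theta_i$ or $u_i$ against this factor gives the same value,
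$$\frac{\theta_i(1-\theta_i)(p_i-\xi_i)}{\xi_i(1-\xi_i)}.$$
It follows that
$$E_Q(Y-\theta\mid\theta)=E_Q(u\mid\theta).\tag{4.2}$$

**Theorem 4.1.** *Let $p\in[a,1-a]^n$, let $\Pi$ be any positive prior and put $R=R(\delta_\Pi,p)$. For every orthogonal projection $H$ of rank $K$,*
$$E_Q\|H(\theta-p)\|^2\le\sqrt{KR}+2R/a^2 .$$

*Proof.* Call the left side $W$. By (4.2),
$$W=E\langle\delta_\Pi-p,H(Y-p)\rangle-E_Q\langle H(\theta-p),u\rangle.$$
Since $E\|H(Y-p)\|^2\le K/4$, the first term is at most $\frac12\sqrt{KR}$. By (4.1) the second is at most $W/2+R/a^2$ in absolute value. □

With $H=I$ the theorem shows that, for any sequence of positive priors, consistency of the posterior mean in mean squared error forces consistency of the posterior.

The square root leaves room for a gain. A posterior error of size $b<1$ in each of $K$ directions might cost the posterior mean only $Kb^2$. We now construct priors for which this happens. The second moment calculation is the one used for lower bounds in testing (Ingster and Suslina, 2003), and the last step is in the manner of Zhang (2006).

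Divide the indices into $J$ blocks and let $\mathcal G$ be a finite set of vectors. Choose $g$ uniformly from $\mathcal G$ and set $\theta=g+e$. Given $g$, we require that $e$ take finitely many values and have mean zero. We also require that its restrictions to the blocks be independent, each with squared norm at most $b$. We call this a *dithered prior*.

**Theorem 4.2.** *Let $\Pi$ be a dithered prior with $b\le b_0$. Suppose that $p$ and all possible values of $g$ and $\theta$ lie in $[a,1-a]^n$. Then, with $C$ depending only on $a$ and $b_0$,*
$$R(\delta_\Pi,p)\le C\Big\{\min_{g\in\mathcal G}\|g-p\|^2+\log|\mathcal G|+Jb^2\Big\}.$$

*Proof.* First fix $g$ and work within one block. Write $E_g$ for expectation over data from $f_g$ and $E_e$ for expectation over $e$. Put $v_i=g_i(1-g_i)$ and $z_i=(y_i-g_i)/v_i$, and define
$$\ell_e=\frac{f_{g+e}}{f_g}=\prod_i(1+e_iz_i),\qquad\Lambda=E_e\ell_e.$$
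For two values $e$ and $e'$,
$$E_g\ell_e\ell_{e'}=\prod_i(1+e_ie_i'/v_i)\le\exp\Big(\sum_ie_ie_i'/v_i\Big).$$
The exponent is at most $Cb$ in absolute value, and it has mean zero when $e$ and $e'$ are independent. Hence
$$E_g(\ell_e-1)^2\le Cb,\qquad E_g(\Lambda-1)^2\le Cb^2 .$$

The factors $1+e_iz_i$ are at least $a$, so $\log(1+e_iz_i)\ge e_iz_i-Ce_i^2$. Jensen's inequality now gives $\Lambda\ge\exp(-Cb)$ for every $y$. Consequently
$$E_g\Lambda^{-1}=1+E_g\{(\Lambda-1)^2/\Lambda\}\le1+Cb^2.$$

The posterior mean of $e$ given $g$ is $\zeta=E_e\{e(\ell_e-1)\}/\Lambda$. It satisfies $\|\zeta\|^2\le b$ and $E_g\Lambda^2\|\zeta\|^2\le Cb^2$. Thus $E_g\{\Lambda^2\exp\|\zeta\|^2\}\le1+Cb^2$.

Now return to the whole sample. Let $M_g$ be the marginal density of $Y$ given $g$, let $\Lambda_g=M_g/f_g$, and let $\zeta_g$ be the posterior mean of the whole vector $e$ given $g$. Multiplying over the blocks gives
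$$E_g\Lambda_g^{-1}\le\exp(CJb^2),\qquad E_g\{\Lambda_g^2\exp\|\zeta_g\|^2\}\le\exp(CJb^2).\tag{4.3}$$
The first bound and the variational formula for divergence yield
$$D(f_p\|M_g)\le2D(f_p\|f_g)+\log E_g\Lambda_g^{-1}\le C(\|g-p\|^2+Jb^2).\tag{4.4}$$

Next we have
$$\sum_yf_p^{2/3}f_g^{1/3}\le\Big(\sum_y\sqrt{f_pf_g}\Big)^{2/3}\le\exp(-\|g-p\|^2/3).$$
Put $T_g=(\|g-p\|^2+\|\zeta_g\|^2)/4$. Hölder's inequality with exponents $4/3$ and $4$, together with the second bound in (4.3), gives
$$\sum_y\sqrt{f_pM_g}\,\exp T_g\le\exp(CJb^2).\tag{4.5}$$

Finally draw $Y$ from $f_p$ and then $g$ from its posterior. We use Jensen's inequality, bound each posterior weight by one, and apply (4.5). This gives
$$E\Big\{T_g+\tfrac12\log\frac{M_g(Y)}{f_p(Y)}\Big\}\le\log|\mathcal G|+CJb^2.$$
The posterior average of $\log(M_g/M_\Pi)$ is a divergence, so it is nonnegative. Hence
$$E\log\frac{f_p(Y)}{M_g(Y)}\le D(f_p\|M_\Pi)\le\log|\mathcal G|+\min_gD(f_p\|M_g).$$
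Since $\delta_\Pi$ is the posterior average of $g+\zeta_g$, its risk is at most $8ET_g$. The result follows from (4.4). □

## 5. The best rate for step functions

Let the design be $X=\{1/N,2/N,\dots,1\}^d$, so that $n=N^d$. We identify a function with its vector of values on $X$. A *box* is a product of intervals of grid points. Let $\mathcal S_k$ be the set of functions from $X$ to $[0,1]$ which are constant on the cells of some partition into at most $k$ boxes.

Let $\mathcal A_k$ be the set of estimators which are admissible for the parameter space $\mathcal S_k$. It contains $\delta_\Pi$ for every positive prior on $\mathcal S_k$, since these estimators are unique Bayes.

Conversely, a member of $\mathcal A_k$ is admissible for $\mathcal S_k\cap(0,1)^n$, by continuity of the risk. When all densities are positive and the loss is continuous, strictly convex and tends to infinity, every admissible estimator is a limit of Bayes estimators for finitely supported priors (Lehmann and Casella, 1998, Theorem 5.7.15). Our sample space is finite, so a lower bound on risk for all positive priors on $\mathcal S_k$ holds throughout $\mathcal A_k$.

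For $\alpha\ge1$ and $L>0$, let $\mathcal H$ be the Hölder class of functions from $[0,1]^d$ to $[a,1-a]$ defined as follows. The derivatives of orders $1,\dots,\lceil\alpha\rceil-1$ are bounded by $L$. Those of order $\lceil\alpha\rceil-1$ satisfy a Hölder condition with constant $L$ and exponent $\alpha-\lceil\alpha\rceil+1$. Put
$$\gamma(n,k)=\min\{k^{-2/d},\ nk^{-1-4/d}\}.$$

We begin with the lower bound. Suppose that $p$ is continuously differentiable, takes values in $[a,1-a]$, and has all $d$ partial derivatives nonzero at some point. On some cube each partial derivative is then bounded away from zero. For large $N$ this cube contains a cubical subgrid $X'$ whose side $N'\ge cN$ is a power of two. Let $n'=|X'|$ and assume that $k<n'/2$.

For a vector $s$ of integers with $0\le s_j\le\log_2N'$, divide $X'$ into dyadic boxes with sides $N'2^{-s_j}$. Let $H_s$ be the projection onto the functions which are constant on these boxes and vanish off $X'$. Its rank is $2^{|s|}$, where $|s|=\sum_js_j$.

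Take $\theta\in\mathcal S_k$ and restrict its partition to $X'$. Call a cell *large* if it has at least $n'/(2k)$ points. The large cells cover at least half of $X'$. If a large cell $A$ has sides $l_1,\dots,l_d$, let $m_j$ be the largest power of two not exceeding $\max(1,l_j/4)$. Define the *shape* $s$ of $A$ by $m_j=N'2^{-s_j}$. Since $m_j\ge l_j/8$,
$$2^{|s|}\le2\cdot8^dk.\tag{5.1}$$

The dyadic boxes of shape $s$ inside $A$ cover at least half of each side of $A$. At least two of them lie along its longest side, because $|A|\ge2$. The averages of $p$ over neighbors in that direction differ by at least $c2^{-\min s}$, whereas $\theta$ is constant on $A$. Pairing these neighbors shows that $A$ contributes at least $c|A|4^{-\min s}$ to $\|H_s(\theta-p)\|^2$. Summing over the large cells, we get
$$n\le C\sum_s4^{\min s}\|H_s(\theta-p)\|^2,\tag{5.2}$$
where the sum runs over the shapes satisfying (5.1).

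Put $\tau=\log_2(2\cdot8^dk)$. At most $(\tau-dj+1)^d$ of these shapes have $\min s=j$, and $j\le\tau/d$. Therefore
$$\sum_s4^{\min s}\le C4^{\tau/d}\le Ck^{2/d}.$$
One consequence of (5.2) is now the approximation bound
$$n^{-1}\|\theta-p\|^2\ge ck^{-2/d}\qquad\text{for all }\theta\in\mathcal S_k.\tag{5.3}$$

For a positive prior on $\mathcal S_k$ with risk $R$, take expectations under $Q$ in (5.2) and apply Theorem 4.1 to each $H_s$. The result is
$$nk^{-2/d}\le C(R+\sqrt{kR}).$$
One of the two terms on the right must be at least half of the left side, so
$$R(\delta,p)/n\ge c\,\gamma(n,k)\qquad\text{for all }\delta\in\mathcal A_k.\tag{5.4}$$

We turn to the upper bound. Put $\epsilon=n^{-\alpha/(2\alpha+d)}$. By the entropy bound of Kolmogorov and Tikhomirov (1961), $\mathcal H$ contains a uniform $\epsilon$-net whose cardinality has logarithm at most $C\epsilon^{-d/\alpha}=Cn\epsilon^2$. We may assume that $n$ is large and $k\ge2^d$, since otherwise the constant estimator $1/2$ suffices.

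Let $t=\lfloor k^{1/d}/2\rfloor$ and $h=1/t$. Cut each axis into $t$ nearly equal intervals. This gives $J=h^{-d}$ blocks, each of diameter at most $Ch$ and with at most $Cnh^d$ points.

Suppose first that $nh^{d+2}>1$. Replace each member of the net by a function constant on the blocks, at a uniform cost of $Ch$, and let $\mathcal G$ be the resulting set. Theorem 4.2 with $e=0$ gives $R/n\le C(\epsilon^2+h^2)$ throughout $\mathcal H$. In this case $h^2\le C\gamma(n,k)$.

Suppose next that $nh^{d+2}\le1$. On each block, replace each member of the net by its first order Taylor polynomial at the lowest corner $x^0$, taking the slopes to be zero if $\alpha=1$. The uniform error is at most $Ch^{\min(\alpha,2)}$. Let $\mathcal G$ be the resulting set. On a block with sides $l_1,\dots,l_d$, a member of $\mathcal G$ has the form
$$g(x)=g(x^0)+\sum_j\beta_j(x_j-x_j^0),\qquad|\beta_j|\le L.$$
Take $U_j$ uniform on $\{1,\dots,l_j\}$, independently over coordinates and blocks, and put
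$$\theta(x)=g(x^0)+\sum_j\frac{\beta_jl_j}N\,1\{N(x_j-x_j^0)\ge U_j\}.\tag{5.5}$$

This function has at most $2^d$ pieces in each block, so it belongs to $\mathcal S_k$. Its mean is $g$, and $|\theta-g|\le Ch$. Since $h\le n^{-1/(d+2)}$, all values lie in $[a/2,1-a/2]$ for large $n$. We therefore have a dithered prior with $b=Cnh^{d+2}\le C$. Theorem 4.2, with $a/2$ in place of $a$, gives
$$R/n\le C\{\epsilon^2+h^{2\min(\alpha,2)}+nh^{d+4}\}.$$

If $\alpha\ge2$, the middle term is at most the last, because $nh^d\ge1$. If $1\le\alpha<2$, it is at most $n^{-2\alpha/(d+2)}\le\epsilon^2$. Also $nh^{d+4}\le C\gamma(n,k)$ here. So in both cases we have found a positive prior on $\mathcal S_k$ with
$$\sup_{p\in\mathcal H}R(\delta_\Pi,p)/n\le C\{\epsilon^2+\gamma(n,k)\}.\tag{5.6}$$

**Theorem 5.1.** *Fix $d\ge1$, $\alpha\ge1$, $L>0$ and $0<a<1/2$. For the regular grid, uniformly in $n$ and $1\le k\le2^{-d-1}n$,*
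$$\inf_{\delta\in\mathcal A_k}\ \sup_{p\in\mathcal H}\frac{R(\delta,p)}n\ \asymp\ n^{-2\alpha/(2\alpha+d)}+\min\{k^{-2/d},\ nk^{-1-4/d}\}.$$
*The order is attained by the posterior mean of a finitely supported prior on $\mathcal S_k$.*

*Moreover, let $p:[0,1]^d\to[a,1-a]$ be any continuously differentiable function whose partial derivatives are all nonzero at some point. Then (5.4) holds at $p$ for all $k\le cn$, with $c>0$ depending on $p$.*

*Proof.* The upper bound is (5.6), and the last assertion was proved above. The class $\mathcal H$ contains an affine function with all slopes nonzero. For this function we can take $N'>N/2$, so (5.4) applies whenever $k\le2^{-d-1}n$. The remaining lower bound $c\epsilon^2$ is the usual minimax bound for all estimators. It follows from Assouad's lemma on adding bumps of width $\epsilon^{1/\alpha}$ and height $c\epsilon$ to the constant $1/2$ (Tsybakov, 2009, Chapter 2). □

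## 6. Some examples

First take $d=1$ and $\alpha=2$. Table 1 shows what Theorem 5.1 gives for $k\le n/4$.

TABLE 1
*Order of the least maximum mean squared error in $\mathcal A_k$, for $d=1$ and $\alpha=2$*

| Number of pieces | Order |
|---|---|
| $k\le n^{1/3}$ | $k^{-2}$ |
| $n^{1/3}\le k\le n^{9/25}$ | $nk^{-5}$ |
| $k\ge n^{9/25}$ | $n^{-4/5}$ |

With $k\asymp n^{9/25}$ the posterior mean of our prior attains the minimax rate $n^{-4/5}$. Yet by (5.3), when the truth is linear and not constant, every function in the support of the prior has mean squared error at least $cn^{-18/25}$. For general $\alpha\ge1$, the number of pieces which is necessary and sufficient for a minimax rate has order $n^{(4\alpha+1)/(10\alpha+5)}$. This never exceeds $n^{2/5}$. A single step function needs on the order of $n^{\alpha/(2\alpha+1)}$ pieces for the same accuracy.

As a second example, consider the estimator $\delta_{sb}$ of Brown and Meeden on the equally spaced design. It averages over the partitions with a given number of cells and a given minimum cell length. It is the limit, as $\eta\to0$, of the Bayes estimators which weight these partitions equally and give the height $v$ of a cell of length $l$, independently, the measure
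$$\tfrac12(\text{unit masses at 0 and 1})+\eta^2c_l\{v(1-v)\}^{\eta-1}dv.$$
Here $c_l$ is their normalizing constant, and we take $c_1=0$.

In the limit, given the data and the partition, the heights are independent. A cell with $s$ successes has height Beta$(s,l-s)$, which is a point mass if $s$ is $0$ or $l$. Theorem 4.1 passes to this limit. We use it to show that, at any nonconstant continuously differentiable $p$ with values in $[a,1-a]$,
$$R(\delta_{sb},p)/n\ge cn^{-2/3}\tag{6.1}$$
for large $n$, however the two tuning constants are chosen.

We may suppose that $R\le n^{1/3}$. Inside an interval where $|p'|\ge c$, take $K\asymp n^{1/3}$ consecutive blocks of length $\lceil n^{2/3}\rceil$, arranged in groups of five. Let $H$ project onto the span of their indicators. Call a cell *extreme* if $s/l\notin[a/2,1-a/2]$. Theorem 4.1 with the identity projection shows that the expected number of points in extreme cells is $O(n^{2/3})$. So the expected number of blocks more than half covered by extreme cells is bounded.

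Condition on the data and the partition, and consider a group whose middle block $B$ is not one of these. If a cell meeting $B$ extends outside the group, then it contains two adjacent blocks of the group. They contribute at least $c|B|^3/n^2\ge c$ to $\|H(\theta-p)\|^2$.

Otherwise the cells meeting $B$ have total length at most $5|B|$. The height of a nonextreme cell $A$ has variance at least $c/|A|$. Summing over such cells and using the Cauchy–Schwarz inequality, we see that the expected contribution of $B$ is at least
$$\frac c{|B|}\sum_A\frac{|A\cap B|^2}{|A|}\ge\frac c{20}.$$
Hence $cK\le\sqrt{KR}+2R/a^2$, which proves (6.1).

This agrees with the simulations of Brown and Meeden, in which a kernel estimator tended to do better for a linear response. The prior (5.5) escapes the bound because its heights are tied together through the smooth function $g$.

## 7. Final remarks

Approximation by mixtures does not by itself make a Bayes estimator accurate. By Theorem 3.2, what matters for i.i.d. data is whether a mixture can imitate the law of the whole sample. Theorem 5.1 has the same interpretation. The total risk $n^2k^{-1-4/d}$ is the square of the approximation error $nk^{-2/d}$ divided by $k$, which is the squared signal to noise ratio of a chi-squared statistic with $k$ degrees of freedom.

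Some limits of the results should be noted. The two bounds in Theorem 3.2 need not have the same order at a sample size where $\Delta_n$ rises abruptly. Theorem 5.1 holds at every sample size, but we have proved it only for a regular grid and probabilities bounded away from 0 and 1. The prior which attains it depends on $n$ and on the smoothness class, and it is built from a net. Finding one which is convenient to compute remains a problem.

## References

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56:459–499.

Barron, A. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 85–91. Springer, New York.

Berk, R. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37:51–58.

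Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Brown, S. and Meeden, G. (2012). A nonparametric Bayesian method for estimating a response function. *IMS Collections*, 8:190–199.

Coram, M. and Lalley, S. (2006). Consistency of Bayes estimators of a binary regression function. *Annals of Statistics*, 34:1233–1269.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28:1548–1596.

Ghosal, S., Ghosh, J., and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

Grünwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society, Series B*, 86:1091–1128.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12:1069–1103.

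Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Kolmogorov, A. and Tikhomirov, V. (1961). ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17:277–364.

Lehmann, E. and Casella, G. (1998). *Theory of Point Estimation*, second edition. Springer, New York.

Liu, Z. and Li, M. (2020). Equivalence of convergence rates of posterior distributions and Bayes estimators for functions and nonparametric functionals. arXiv:2011.13967.

Minka, T. (2000). Bayesian model averaging is not model combination. Technical note, MIT Media Lab.

Mourtada, J., Gaïffas, S., and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 48:2253–2276.

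Randrianarisoa, T. (2020). Smoothing and adaptation of shifted Pólya tree ensembles. arXiv:2010.12299.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4:10–26.

Tan, Y., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *Proceedings of AISTATS*. arXiv:2110.09626.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210.
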